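# Dimension-free bounds on the error of covariate shift adaptation with full covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be adapted to corrupted inputs by mixing its stored feature statistics with those of $n$ test samples. Schneider et al. (2020) bounded the expected squared Wasserstein error of this mixture for Gaussian features with diagonal covariance, with an upper bound that depends on a confidence level. We determine this error for arbitrary source and target covariance matrices, without a confidence level. For Gaussian targets, our upper and lower bounds differ by a factor of at most $\min\{9,\,1+32/(n-1)\}$, uniformly over the dimension, the covariances and the mixing weight. For non-Gaussian targets, the factor is at most $8\kappa+9$, where $\kappa$ bounds the kurtosis, and linear growth in $\kappa$ is unavoidable. In particular, when only target statistics are used, the error has order $\sum_j\ell_j\min\{j/n,1\}$, where $\ell_1\ge\ell_2\ge\cdots$ are the target eigenvalues. In the original diagonal setting, we tighten both bounds at every confidence level.

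## 1 Introduction

Feature statistics collected on clean training images are inaccurate once the inputs are blurred, noisy or otherwise shifted. A cheap remedy is to re-estimate the statistics of batch normalization [BN; 2] on unlabeled test data [3]. Small test batches give noisy estimates, so Schneider et al. [1] average them with the training statistics, which receive the weight of $N$ pseudo-samples. Their Proposition 1 describes the resulting trade-off by bounds $L\le\mathbb E[W_2^2]\le U$ on the distance to the true target statistics.

That result has three restrictions. The features are Gaussian, the upper bound is stated at a confidence level, and the covariances are diagonal. The last restriction excludes methods that also align correlations [4]. It also hides what is often the dominant error: with full covariances, $L$ can be too small by a factor of order $\min\{d,n\}$ in dimension $d$.

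This paper removes all three restrictions:

- For Gaussian targets, we give a deterministic formula for $\mathbb E[W_2^2]$ with relative error at most $16/(n-1)$. The covariances need not commute or be well conditioned, and $d$ may exceed $n$ (Proposition 1).
- We prove a lower bound for every target with a finite covariance, and a matching upper bound under a kurtosis condition (Proposition 2).
- We improve both $L$ and $U$ in the setting of [1] (Proposition 3).
- We show that minimizing our formula gives a nearly optimal $N$. With full covariances, minimizing $L$ can lose a factor of order $\min\{d,n\}$.

## 2 Measuring the error of adapted statistics

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. with mean $\mu_t$ and covariance $\Sigma_t\neq0$. Write $\hat\mu_t=\frac1n\sum_jx_j$ and $\hat\Sigma_t=\frac1n\sum_j(x_j-\hat\mu_t)(x_j-\hat\mu_t)^\top$. Fix source statistics $\mu_s$ and $\Sigma_s\succeq0$ and a real $N\ge0$. With

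$$m=n-1,\qquad \lambda=\frac1{N+n},$$

the adapted statistics are $\bar\mu=\lambda(N\mu_s+n\hat\mu_t)$ and $\bar\Sigma=\lambda(N\Sigma_s+n\hat\Sigma_t)$.

As in [1], two sets of statistics are compared through the Wasserstein distance between the corresponding Gaussians [5]:

$$W_2^2=\|\bar\mu-\mu_t\|^2+\mathcal B^2(\bar\Sigma,\Sigma_t),\qquad \mathcal B^2(V,\Sigma)=\operatorname{tr}V+\operatorname{tr}\Sigma-2\operatorname{tr}(\Sigma^{1/2}V\Sigma^{1/2})^{1/2}.$$

We keep this loss for non-Gaussian data. Put $V=\mathbb E\bar\Sigma=\lambda(N\Sigma_s+m\Sigma_t)$. Jensen's inequality gives the lower bound

$$L=\mathcal B^2(V,\Sigma_t)+\lambda^2N^2\|\mu_t-\mu_s\|^2+\lambda^2n\operatorname{tr}\Sigma_t .$$

For $d=1$ this is the lower bound of [1]. The upper bound stated there for Gaussian data is

$$U=L+\tfrac12m\lambda^2\sigma_t^5\,\big(\lambda N\sigma_s^2+\lambda q_\alpha\sigma_t^2\big)^{-3/2},\tag{1}$$

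where $q_\alpha$ is the $\alpha/2$ quantile of $\chi^2_m$.

If $n=1$, then $\bar\Sigma$ is deterministic and $\mathbb E[W_2^2]=L$. From now on $n\ge2$.

## 3 Correcting the Jensen bound with an effective dimension

Define

$$A=\lambda N\,\Sigma_t^{1/2}\Sigma_s\Sigma_t^{1/2},\qquad C=\lambda m\,\Sigma_t^2,\qquad R_u=C^{1/2}(uI+A+C)^{-1}C^{1/2}\quad(u>0).$$

The eigenvalues of $R_u$ lie in $[0,1)$. Their sum $D(u)=\operatorname{tr}R_u$ is an effective dimension: it counts the directions in which the test batch outweighs both the source statistics and the scale $u$. We integrate over scales with

$$\langle F\rangle=\frac1\pi\int_0^\infty F(u)\,\frac{du}{\sqrt u}.$$

**Definition 1 (Correction terms).** For $0\preceq R\prec I$, let

$$J_0(R)=\max_{0\le\delta<1}\big\{m\delta+m\log(1-\delta)-\log\det(I-\delta R)\big\},\qquad J_1(R)=\frac{\operatorname{tr}R^2}{2m}.$$

Set

$$G_0=\langle J_0(R_u)\rangle,\qquad G_1=\langle J_1(R_u)\rangle,\qquad \Gamma=\Big\langle\frac{D(u)^2}{m+D(u)}\Big\rangle .$$

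All three terms are positive and depend only on $\Sigma_s,\Sigma_t,n,N$. Each is a one-dimensional integral, and evaluating $J_0$ requires solving one monotone scalar equation.

## 4 Results

**For Gaussian targets, the error is determined up to a factor $1+O(1/n)$ in every dimension.** Our main result is the following.

**Proposition 1 (Matching bounds for Gaussian targets with arbitrary covariances).** *Let the target be Gaussian. For all $d\ge1$, $n\ge2$, $N\ge0$ and all source and target statistics,*

$$L+G_0\;\le\;\mathbb E[W_2^2]\;\le\;L+9G_0,\tag{2}$$

$$\big|\,\mathbb E[W_2^2]-(L+G_0+G_1)\,\big|\;\le\;\frac{16}{n-1}\,G_0 .\tag{3}$$

*Moreover, $G_1\le\frac n{n-1}G_0$. If $L_\star$ is the larger of the two lower bounds in (2)–(3) and $U_\star$ is the smaller of the two upper bounds, then*

$$L<L_\star\le\mathbb E[W_2^2]\le U_\star\le\min\Big\{9,\;1+\frac{32}{n-1}\Big\}\,L_\star .$$

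*Proof:* See §A.3.

The remainder in (3) is relative to $G_0$. Thus even the gap $\mathbb E[W_2^2]-L$ is found with relative error $O(1/n)$, however small it is compared with $L$.

**For other targets, the order of the error depends only on the first two moments and a kurtosis bound.** Activations after a ReLU are far from Gaussian. We say that the target has *kurtosis at most $\kappa$* if $\mathbb E(e^\top(x_1-\mu_t))^4\le\kappa(e^\top\Sigma_te)^2$ for all $e\in\mathbb R^d$. No independence between coordinates is required.

**Proposition 2 (Matching bounds for general targets).** *Every target with finite covariance satisfies*

$$\mathbb E[W_2^2]\ge\max\{L,\Gamma/4\}.$$

*If its kurtosis is at most $\kappa$, then also*

$$\mathbb E[W_2^2]\le L+2(\kappa+1)\Gamma .$$

*The two bounds differ by a factor of at most $8\kappa+9$.*

*Proof:* See §A.4.

**Both bounds improve in the diagonal setting.** For channel-wise BN, the loss is a sum of univariate losses, so it suffices to take $d=1$.

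**Proposition 3 (Univariate bounds without a confidence level).** *Let the target be Gaussian, $d=1$ and $v=\lambda(N\sigma_s^2+m\sigma_t^2)$. For every $\alpha\in(0,1)$,*

$$L<L+G_0\le\mathbb E[W_2^2]\le L+2\sigma_t\left(\sqrt v-\sqrt{v-\frac{m\lambda^2\sigma_t^4}{2v}}\right)<U .$$

*Proof:* See §A.5.

The argument for (1) in [1] bounds a second derivative only on an event of probability $1-\alpha$. Proposition 3 shows that (1) nevertheless holds unconditionally.

The gain can be large for small batches. For $n=2$, $N=0$, $\sigma_t=1$ and $\alpha=0.05$, the interval $[L,U]$ is about $[0.586,\,1.1\times10^4]$. Ours is about $[0.80,\,1.00]$, and the true value is $2-2/\sqrt\pi\approx0.87$.

## 5 Analysis

**Without source statistics, the error is a weighted sum of eigenvalues.**

**Corollary 1.** *Let $N=0$, let the target have kurtosis at most $\kappa$, and let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $\Sigma_t$. Then*

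$$\frac1{36}\sum_{j=1}^d\frac{j\,\ell_j}{m+j}\;\le\;\mathbb E[W_2^2]\;\le\;(4\kappa+6)\sum_{j=1}^d\frac{j\,\ell_j}{m+j}.$$

For example, take $\ell_j=j^{-\gamma}$ and $d\ge n$. The error has order $n^{1-\gamma}$ for $1<\gamma<2$, order $(\log n)/n$ for $\gamma=2$, and order $1/n$ for $\gamma>2$. The bound $L$ has order $1/n$ in all three cases.

**The corrected bounds select a nearly optimal pseudo-sample size.**

**Corollary 2.** *Fix a finite set of candidates for $N$. For a Gaussian target, a minimizer of $L+G_0+G_1$ has expected error at most $(1+16/m)^2$ times that of the best candidate. For kurtosis at most $\kappa$, a minimizer of $L+2(\kappa+1)\Gamma$ is within a factor $8\kappa+9$ of the best candidate.*

No such guarantee holds for $L$ when full covariances are adapted. Take $\Sigma_s=\Sigma_t=I_d$ and $\|\mu_t-\mu_s\|^2=d/n$. Keeping the source statistics costs $d/n$. At the minimizer of $L$ we have $L\le d/n$, but the true error is at least a constant times $\min\{d,n\}\,d/n$. This example and both corollaries are proved in §A.6.

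**The dependence on $n$ and $\kappa$ is sharp.** The coefficient $1$ of $G_0$ in (2) cannot be increased, and the order $1/n$ in (3) is attained. Any pair of bounds that uses only $\mu_t$, $\Sigma_t$ and $\kappa$ from the target has a worst-case ratio growing linearly in $\kappa$ (§A.7).

## 6 Related Work

The estimator, the loss and the bounds $L,U$ are due to Schneider et al. [1]. Kimura [6] later studied the mixing weight for the BN mean using Edgeworth expansions.

The case $N=0$ is related to plug-in estimation of the Fréchet distance. Rippl et al. [7] derive limit laws in fixed dimension, and Tiomoko and Couillet [8] give asymptotic corrections when $d$ and $n$ are proportional. The closest finite-sample work we know is by Chen et al. [9]. Starting, as we do, from a resolvent representation of the square root, they obtain a worst-case bias $\Theta(d^2/n)$ over covariances bounded by $I$, together with higher-order expansions whose remainders grow with $d$. Our bounds match for each individual covariance, include the source term and have no dependence on $d$ in their relative error. Odunlami [10] constructs an unbiased estimator of the squared distance for $n\ge2d+1$. Corollary 1 is a Wasserstein counterpart of the operator-norm bounds of Koltchinskii and Lounici [11].

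The form of our correction terms comes from random matrix theory. The maximizer in $J_0$ solves the Marchenko–Pastur equation [12], and $J_0$ is a rewriting of the known deterministic equivalent of the log-determinant [13]. The term $J_1$ is the leading part of the mean correction for real matrices [14]. Gaussian integration by parts is a standard way to derive such formulas [15]. Dimension-free resolvent approximations appear in [16–18], under conditions linking the regularization, the spectrum and the sample size. Our integrals require estimates at every scale $u>0$, which we prove directly. The expected determinant formula in §A.4 is classical [19].

## 7 Discussion and Conclusion

The error of mixing source and target statistics is the Jensen bound $L$ plus a term governed by an effective dimension. We found this term with relative error $O(1/n)$ for Gaussian targets, and we found the total error up to a factor $O(\kappa)$ in general.

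The constants $9$ and $16$ are not optimized. The results assume independent samples. Like those of [1], the formulas involve the true target statistics, and we do not address choosing $N$ from data.

## Broader Impact

This work is theoretical. The connection between Wasserstein distance and classification error reported in [1] is empirical, so our bounds do not certify the accuracy of an adapted classifier.

# Supplementary Material

## A Analytical error model with full covariances

Write $G=\mathbb E[W_2^2]-L$ and $M=\Sigma_t^{1/2}\bar\Sigma\Sigma_t^{1/2}$. The last two terms of $L$ sum to $\mathbb E\|\bar\mu-\mu_t\|^2$, and $\mathbb EM=A+C$. Hence

$$G=2\operatorname{tr}(A+C)^{1/2}-2\,\mathbb E\operatorname{tr}M^{1/2}.\tag{4}$$

Projecting all statistics onto the range of $\Sigma_t$ preserves $G,G_0,G_1,\Gamma$ and does not increase $L$. We may therefore assume $\Sigma_t\succ0$.

Let $S$ be the unbiased sample covariance of $\xi_j=\Sigma_t^{-1/2}(x_j-\mu_t)$. Then $\mathbb ES=I$ and $M=A+C^{1/2}SC^{1/2}$.

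### A.1 Proof sketch

Lemma 1 expresses $G$ through log-determinants. Their derivative under rescaling involves only the trace $T$ of a resolvent, which we compare with a deterministic value $\tau$. Lemma 3 shows that $\mathbb ET\ge\tau$. Lemma 4 gives an exact expression for $\mathbb ET-\tau$, and Lemma 5 evaluates its main term. Lemma 2 converts the remaining errors into multiples of $G_0/m$.

### A.2 Prerequisites

We use the elementary integrals, valid for $y\ge0$,

$$\langle\log(1+y^2/u)\rangle=2y,\qquad \Big\langle\frac{y^2}{u+y^2}\Big\rangle=y,\qquad\Big\langle\frac{y^4}{(u+y^2)^2}\Big\rangle=\frac y2 .\tag{5}$$

**Lemma 1 (Integral representation).** *For every target, $G=\langle J(R_u)\rangle$, where $J(R)=-\mathbb E\log\det(I-R+RS)$.*

*Proof.* By (4), (5) and Tonelli's theorem,

$$G=\langle\log\det(uI+A+C)-\mathbb E\log\det(uI+M)\rangle.$$

Since $M=A+C+C^{1/2}(S-I)C^{1/2}$, we have $\det(uI+M)=\det(uI+A+C)\det(I+R_u(S-I))$. ∎

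Until the end of §A.3 the target is Gaussian. Then $mS$ is distributed as $ZZ^\top$, where $Z$ has independent rows $z_1,\dots,z_d\sim\mathcal N(0,I_m)$. By rotation invariance, $J(R)$ depends only on the eigenvalues $\rho_i\in(0,1)$ of $R$.

We regard $J,J_0,J_1$ as functions of $K=\frac1mR(I-R)^{-1}$, whose eigenvalues $k_i>0$ satisfy $\rho_i=mk_i/(1+mk_i)$. The matrix $R_u$ corresponds to

$$K_u=\tfrac1mC^{1/2}(uI+A)^{-1}C^{1/2}.$$

Define

$$Q=\Big(I_m+\sum_ik_iz_iz_i^\top\Big)^{-1},\qquad T=\operatorname{tr}Q\in(0,m],\qquad\zeta=1-T/m .$$

Then $J=\sum_i\log(1+mk_i)+\mathbb E\log\det Q$.

After the substitution $y=m(1-\delta)$, the objective in Definition 1 becomes

$$m-y+m\log\frac ym+\sum_i\log\frac{1+mk_i}{1+yk_i}.$$

Its derivative is $-f(y)/y$, where

$$f(y)=y-m+\sum_i\frac{yk_i}{1+yk_i}.$$

The function $f$ is strictly increasing and has a unique root $\tau\in(0,m)$, which is the maximizer. From here on, put

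$$\delta=1-\tau/m,\qquad p_i=\frac{\tau k_i}{1+\tau k_i},\qquad\rho_*=\max_i\rho_i .$$

Then $\sum_ip_i=m\delta$ and $\rho_i-p_i=\delta\rho_i(1-p_i)$.

For a function $F$ of $K$, write $\dot F(K)=\frac d{dc}F(cK)\big|_{c=1}$. Differentiating, and using stationarity at $\tau$ for $J_0$, gives

$$\dot J=\sum_i\rho_i-m\,\mathbb E\zeta,\qquad \dot J_0=\sum_i(\rho_i-p_i),\qquad\dot J_1=\frac1m\sum_i\rho_i^2(1-\rho_i).$$

In particular,

$$\dot J-\dot J_0=m(\delta-\mathbb E\zeta)=\mathbb ET-\tau.\tag{6}$$

Finally, define the order-preserving linear functional

$$\mathcal I[F]=\Big\langle\int_0^1F(cK_u)\,\frac{dc}c\Big\rangle .$$

Since $J,J_0,J_1$ vanish as $K\to0$, it maps $\dot J,\dot J_0,\dot J_1$ to $G,G_0,G_1$ respectively.

**Lemma 2 (Deterministic estimates).**

$$\rho_*\le(m+1)\delta,\qquad \dot J_1\le\Big(1+\frac1m\Big)\dot J_0,\qquad\delta\dot J_1\le\frac{\dot J_0}m,\qquad\mathcal I[\delta^2]\le\frac{4G_0}m .$$

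*Proof.* We have $\rho_i\le p_i+\delta\le(m+1)\delta$. Also $\dot J_0\ge\delta\sum_i\rho_i(1-\rho_i)$, so $\delta\dot J_1\le\rho_*\dot J_0/m$. This gives the second and third claims.

By the weighted AM–GM inequality,

$$\frac{1+mk_i}{1+\tau k_i}=1-p_i+\frac{p_i}{1-\delta}\ge(1-\delta)^{-p_i}.$$

Hence $J_0\ge m\big(\delta+(1-\delta)\log(1-\delta)\big)\ge m\delta^2/2$.

Since $f$ increases with each $k_i$, so does $\delta$. For $c\le1$ we have $cK_u\preceq K_{u/c}$, and therefore $\delta(cK_u)\le\delta(K_{u/c})$. Rescaling $u$ yields

$$\mathcal I[\delta^2]\le\int_0^1\sqrt c\,\frac{dc}c\;\langle\delta(K_u)^2\rangle=2\langle\delta(K_u)^2\rangle\le\frac{4G_0}m.\qquad∎$$

The next three lemmas use

$$h_i=k_iz_i^\top Qz_i,\qquad r_i=k_iz_i^\top Q^2z_i,\qquad s_i=k_iz_i^\top Q^3z_i,\qquad b=\frac1m\sum_i\rho_ir_i .$$

From $\sum_ik_iz_iz_i^\top=Q^{-1}-I$, $\operatorname{tr}Q^2\ge T^2/m$ and $\|Q\|\le\min\{1,T\}$, we get

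$$\sum_ih_i=m\zeta,\qquad\sum_ir_i=T-\operatorname{tr}Q^2\le T\zeta,\qquad0\le s_i\le\min\{1,T\}\,r_i.\tag{7}$$

Let $Q_{(i)}$ be defined as $Q$ but without the $i$-th summand, and put $q_i=k_iz_i^\top Q_{(i)}z_i$. The Sherman–Morrison formula gives

$$h_i=\frac{q_i}{1+q_i},\qquad\operatorname{tr}Q_{(i)}-T=\frac{k_iz_i^\top Q_{(i)}^2z_i}{1+q_i}\in[0,h_i].\tag{8}$$

**Lemma 3 (Sign of the deviation).** $\mathbb ET\ge\tau$. *Equivalently,* $\mathbb E\zeta\le\delta$.

*Proof.* Fix $i$ and condition on the other rows. Write $z=z_i$, $\Lambda=k_iQ_{(i)}$, $q=z^\top\Lambda z$ and $a=\mathbb E_z(1+q)^{-1}$. Gaussian integration by parts and (8) give

$$1-a=a\operatorname{tr}\Lambda-2\,\mathbb E_z\frac{z^\top\Lambda^2z}{(1+q)^2},\qquad k_i\mathbb E_zT=\operatorname{tr}\Lambda-\mathbb E_z\frac{z^\top\Lambda^2z}{1+q}.$$

We claim that $1-a\le ak_i\mathbb E_zT$. Let $\eta_j$ be the coordinates of $z$ in an eigenbasis of $\Lambda$, with eigenvalues $\gamma_j/2$. It suffices to show, for each $j$, that

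$$a\,\mathbb E_z\frac{\eta_j^2}{1+q}\le2\,\mathbb E_z\frac{\eta_j^2}{(1+q)^2}.\tag{9}$$

Put $\gamma=\gamma_j$ and $g(y)=e^{-y}\prod_{l\ne j}(1+\gamma_ly)^{-1/2}$. Then $g(y)g(y')\le g(y+y')$ for $y,y'\ge0$. Using $(1+q)^{-1}=\int_0^\infty e^{-y(1+q)}dy$ twice, the left side of (9) is at most

$$\int_0^\infty g(v)\int_0^v\frac{dy}{(1+\gamma y)^{3/2}(1+\gamma(v-y))^{1/2}}\,dv=\int_0^\infty\frac{2v\,g(v)\,dv}{(2+\gamma v)\sqrt{1+\gamma v}}.$$

Here the inner integrand is the $y$-derivative of $-\frac{2}{\gamma(2+\gamma v)}\sqrt{\frac{1+\gamma(v-y)}{1+\gamma y}}$. The right side of (9) equals $\int_0^\infty2v\,g(v)(1+\gamma v)^{-3/2}dv$, which is larger. This proves the claim.

The claim says that $\mathbb E_zh_i=1-a\le k_i\mathbb E_zT/(1+k_i\mathbb E_zT)$. By concavity, $\mathbb Eh_i\le k_i\mathbb ET/(1+k_i\mathbb ET)$. Summing over $i$ and using (7) gives $f(\mathbb ET)\ge0$. ∎

**Lemma 4 (Size of the deviation).** *There is a random variable $\beta$ with $\mathbb E\beta=\mathbb ET-\tau$ such that*

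$$\beta\le\rho_*\zeta,\qquad\beta\le b+\zeta^2+\frac{\delta\zeta}8,$$

*and, if $m\ge2$,*

$$\beta\ge(1-\delta)\Big(1-\frac2m\Big)b-\Big(1+\frac2m\Big)\zeta^2 .$$

*Proof.* Consider the following functions of $T$:

$$w_i=\frac{k_i}{1+k_iT},\qquad w_*=\max_iw_i,\qquad\psi=\Big(1+\sum_jw_j(1-p_j)\Big)^{-1}.$$

Subtracting $f(\tau)=0$ from $f(T)$ shows that $\psi f(T)=T-\tau$. We have $\sum_jw_j(1-p_j)\le\sum_jk_j(1-p_j)=m\delta/\tau$ and $\psi'=\psi^2\sum_jw_j^2(1-p_j)$. Thus

$$1-\delta\le\psi\le1,\qquad0\le\psi'\le\psi(1-\psi)w_* .\tag{10}$$

Direct differentiation gives

$$\operatorname{div}_{z_i}(Qz_i)=T(1-h_i)-r_i,\qquad\nabla_{z_i}T=-2k_iQ^2z_i .$$

The vector field $\psi w_iQz_i$ is smooth and bounded, with bounded divergence. Gaussian integration by parts in $z_i$ yields

$$\mathbb E\frac{\psi h_i}{1+k_iT}=\mathbb E\big[\psi w_i(T(1-h_i)-r_i)-2w_i(\psi'-\psi w_i)s_i\big].$$

Equivalently,

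$$\mathbb E[\psi(Tw_i-h_i)]=\mathbb E[\psi w_ir_i+2w_i(\psi'-\psi w_i)s_i].$$

Since $\sum_i(Tw_i-h_i)=f(T)$, summing over $i$ gives $\mathbb ET-\tau=\mathbb E\beta$ with

$$\beta=\psi\omega+2\sum_iw_i(\psi'-\psi w_i)s_i,\qquad\omega=\sum_iw_ir_i .$$

Now $w_*\le\rho_*/T$ and $w_i=\rho_i/m+\zeta\rho_iw_i$. Together with (7), these imply

$$w_*s_i\le r_i,\qquad\omega\le w_*\sum_ir_i\le\rho_*\zeta,\qquad 0\le\omega-b=\zeta\sum_i\rho_iw_ir_i\le\zeta^2.\tag{11}$$

For the upper bounds, (10) gives

$$2w_i(\psi'-\psi w_i)\le2\psi w_i\big((1-\psi)w_*-w_i\big)\le\tfrac12\psi(1-\psi)^2w_*^2 .$$

By (11), $\beta\le\psi\omega+\frac12\psi(1-\psi)^2\rho_*\zeta$. This is at most $\rho_*\zeta$. It is also at most $b+\zeta^2+\delta\zeta/8$, because $\psi(1-\psi)\le1/4$ and $1-\psi\le\delta$.

For the lower bound, $s_i\le r_i$ and $w_is_i\le r_i$ give

$$\sum_iw_i^2s_i=\sum_i\Big(\frac{\rho_i}m+\zeta\rho_iw_i\Big)w_is_i\le\frac\omega m+\omega-b .$$

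Dropping $\psi'\ge0$ and using (11), we obtain

$$\beta\ge\psi\Big(2b-\big(1+\tfrac2m\big)\omega\Big)\ge\psi\Big(\big(1-\tfrac2m\big)b-\big(1+\tfrac2m\big)\zeta^2\Big).$$

The claim follows from (10). ∎

**Lemma 5 (Moments of $b$ and $\zeta$).**

$$-\frac{\dot J}{2m}\le\mathbb Eb-\dot J_1\le\frac{\dot J}m,\qquad\mathbb E\zeta^2\le2\delta^2+\frac{\dot J}{m^2}.$$

*Proof.* Take $K$ diagonal, and put $Y=K^{1/2}Z$, $P=(I+YY^\top)^{-1}$ and $H=I-P=YQY^\top$. Then $h_i=H_{ii}$ and $r_i=(H-H^2)_{ii}$.

Let $\bar P=(\mathbb EP^{-1})^{-1}=I-R$. Expanding the product and using $P^{-1}\succeq I$,

$$R-\mathbb EH=\mathbb EP-\bar P=\mathbb E\big[(P-\bar P)P^{-1}(P-\bar P)\big]\succeq\mathbb E(H-R)^2 .$$

So $g_i=\rho_i-\mathbb Eh_i$ and $e_i=\mathbb E((H-R)^2)_{ii}$ satisfy $0\le e_i\le g_i$, and $\sum_ig_i=\dot J$. Expanding $(H-R)^2$ gives

$$\mathbb Er_i=\rho_i(1-\rho_i)+(2\rho_i-1)g_i-e_i .$$

Hence $\rho_i\mathbb Er_i-\rho_i^2(1-\rho_i)$ lies between $-2\rho_i(1-\rho_i)g_i\ge-g_i/2$ and $g_i$. Summing proves the first claim.

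The Efron–Stein inequality [20] states that $\operatorname{Var}T\le\sum_i\mathbb E(T-T_i)^2$ whenever each $T_i$ is a square-integrable function of the rows other than $z_i$. Take $T_i=\operatorname{tr}Q_{(i)}$. By (8) and $\operatorname{Var}h_i\le e_i$,

$$m^2\operatorname{Var}\zeta\le\sum_i\mathbb Eh_i^2\le\sum_i\big((\mathbb Eh_i)^2+g_i\big)\le m^2(\mathbb E\zeta)^2+\dot J .$$

The second claim now follows from Lemma 3. ∎

### A.3 Proof of Proposition 1

*Proof of (2).* By (6) and Lemmas 2–4,

$$0\le\dot J-\dot J_0\le\rho_*\mathbb E\zeta\le(m+1)\delta^2 .$$

Applying $\mathcal I$ and Lemma 2 gives

$$G_0\le G\le\Big(5+\frac4m\Big)G_0,\qquad G_1\le\Big(1+\frac1m\Big)G_0.\tag{12}$$

This proves (2) and shows that all the integrals are finite.

*Upper bound in (3).* For $m\le3$, (12) already gives $G-G_0\le(4m+4)G_0/m\le16G_0/m$. For $m\ge4$, Lemmas 3–5 give

$$\dot J-\dot J_0-\dot J_1\le\Big(\frac1m+\frac1{m^2}\Big)\dot J+\frac{17}8\delta^2 .$$

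Applying $\mathcal I$, Lemma 2 and (12),

$$\frac{m(G-G_0-G_1)}{G_0}\le\Big(1+\frac1m\Big)\Big(5+\frac4m\Big)+\frac{17}2\le16 .$$

*Lower bound in (3).* For $m\le15$, (12) gives $G_0+G_1-G\le G_1\le16G_0/m$. For $m\ge16$, Lemmas 4 and 5 give

$$\dot J-\dot J_0\ge\dot J_1-\delta\dot J_1-\frac2m\dot J_1-\frac{\dot J}{2m}-\Big(1+\frac2m\Big)\Big(2\delta^2+\frac{\dot J}{m^2}\Big).$$

Applying $\mathcal I$, Lemma 2 and (12),

$$\frac{m(G_0+G_1-G)}{G_0}\le1+2\Big(1+\frac1m\Big)+\Big(5+\frac4m\Big)\Big(\frac12+\frac1m+\frac2{m^2}\Big)+8\Big(1+\frac2m\Big).$$

The right side decreases in $m$ and is below $15.2$ at $m=16$.

Finally, $L_\star\ge L+G_0$, $U_\star\le L+9G_0$ and $U_\star-L_\star\le32G_0/m$. These give the stated ratio. ∎

### A.4 Extension to non-Gaussian targets

**Lemma 6 (Distribution-free bound on $J$).** *For every target with finite covariance and $0\prec R\prec I$, with $D=\operatorname{tr}R$,*

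$$J(R)\ge\frac{D^2-\operatorname{tr}R^2}{2(m+D)}\ge\frac{D^2-\|R\|^2}{4(m+D)}.$$

*Proof.* Rotate coordinates so that $R=\operatorname{diag}(\rho_i)$. The $\xi_l$ remain centered with identity covariance.

Fix a set $E$ of $j$ coordinates. The vectors $v_l=(1,(\xi_l)_E)\in\mathbb R^{j+1}$ are independent with second moment matrix $I$, so $\mathbb E\det(v_1,\dots,v_{j+1})^2=(j+1)!$ when $j<n$. By the Cauchy–Binet formula,

$$\mathbb E\det\sum_{l\le n}v_lv_l^\top=n(n-1)\cdots(n-j).$$

By the Schur complement formula, this determinant equals $n\det(mS_{EE})$. Hence

$$\mathbb E\det S_{EE}=\varphi(j):=\prod_{l=0}^{j-1}(1-l/m).$$

The sequence $\varphi$ is nonnegative and nonincreasing, and $\varphi(j+1)=\varphi(j)(1-j/m)$.

Let $\epsilon_i$ be independent Bernoulli$(\rho_i)$ variables. Put

$$\Theta_i=\sum_{l\le i}\epsilon_l,\qquad D_i=\sum_{l\le i}\rho_l,\qquad F_i=\mathbb E\varphi(\Theta_i)>0,\qquad\nu_i=\frac{\mathbb E[\Theta_i\varphi(\Theta_i)]}{mF_i}.$$

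Expansion in principal minors gives $\mathbb E\det(I-R+RS)=F_d$. The recursion for $\varphi$ gives $F_{i+1}=F_i(1-\rho_{i+1}\nu_i)$, with $F_0=1$. Since $\varphi$ is nonincreasing,

$$m\nu_iF_i=\sum_{l\le i}\rho_l\,\mathbb E\varphi(\Theta_i-\epsilon_l+1)\ge D_i\,\mathbb E\varphi(\Theta_i+1)=D_iF_i(1-\nu_i).$$

Thus $\nu_i\ge D_i/(m+D)$. By Jensen's inequality,

$$J(R)\ge-\log F_d\ge\sum_{i<d}\rho_{i+1}\nu_i\ge\frac{D^2-\operatorname{tr}R^2}{2(m+D)}.$$

The second claim follows from $\operatorname{tr}R^2\le\|R\|D\le(\|R\|^2+D^2)/2$. ∎

**Lemma 7 (The top eigenvalue is controlled by $L$).** $\langle\|R_u\|^2\rangle\le4mL$.

*Proof.* Put $a=\lambda m\le1$ and $\mathcal B=\mathcal B(V,\Sigma_t)$. Since $C=a\Sigma_t^2$ and $A+C=\Sigma_t^{1/2}V\Sigma_t^{1/2}$,

$$\|R_u\|=\max_{\|e\|=1}\frac{a\,e^\top\Sigma_te}{u\,e^\top\Sigma_t^{-1}e+e^\top Ve}.$$

At a maximizer, write $\sigma^2=e^\top\Sigma_te$ and $v=e^\top Ve\ge a\sigma^2$. Since $e^\top\Sigma_t^{-1}e\ge\sigma^{-2}$, we have $\|R_u\|\le a\sigma^4/(u+v\sigma^2)$.

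Projection onto $e$ does not increase the Wasserstein distance, so $|\sigma-\sqrt v|\le\mathcal B$. There are two cases.

- If $\sigma\ge2\mathcal B$, then $v\ge\sigma^2/4$. Hence $\|R_u\|\le4a\,y^2/(u+y^2)$ with $y=\|\Sigma_t\|/2$.
- If $\sigma<2\mathcal B$, then $\|R_u\|\le a\sigma^4/(u+a\sigma^4)\le y^2/(u+y^2)$ with $y=4\mathcal B^2$.

Adding the squares of both bounds and using (5) gives

$$\langle\|R_u\|^2\rangle\le4\lambda^2m^2\|\Sigma_t\|+2\mathcal B^2\le4mL.\qquad∎$$

*Proof of Proposition 2.* Lemmas 1, 6 and 7 give $G\ge0$ and

$$G\ge\frac\Gamma4-\frac{\langle\|R_u\|^2\rangle}{4m}\ge\frac\Gamma4-L .$$

This is the lower bound.

For the upper bound, (4) and (5) give $G=2\langle\Delta\rangle$, where

$$\Delta(u)=u\,\mathbb E\operatorname{tr}\big[(uI+M)^{-1}-(uI+A+C)^{-1}\big].$$

Put $\Psi=(uI+A+C)^{-1/2}$ and $X=\Psi(M-A-C)\Psi$. Then $\mathbb EX=0$ and $u\Psi^2\preceq I+X$. Using $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$, whose last term is positive semidefinite,

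$$\Delta=\mathbb E\operatorname{tr}\big[u\Psi^2X^2(I+X)^{-1}\big]\le\mathbb E\operatorname{tr}X^2=\mathbb E\|R_u^{1/2}(S-I)R_u^{1/2}\|_F^2 .$$

Now

$$S-I=\frac1n\sum_j(\xi_j\xi_j^\top-I)-\frac1{nm}\sum_{j\ne l}\xi_j\xi_l^\top,$$

and the two sums are uncorrelated. Minkowski's inequality in an eigenbasis of $R_u$ gives $\mathbb E(\xi_1^\top R_u\xi_1)^2\le\kappa D^2$. Since $\kappa\ge1$,

$$\Delta\le\frac{\kappa D^2-\operatorname{tr}R_u^2}n+\frac{D^2+\operatorname{tr}R_u^2}{nm}\le\frac{\kappa D^2}m .$$

For a second bound, put $X_0=\Psi C\Psi$, so that $u\Psi^2\preceq I-X_0$. Since $M\succeq A$,

$$\Delta\le\operatorname{tr}\big[u\Psi^2X_0(I-X_0)^{-1}\big]\le\operatorname{tr}X_0=D .$$

Together, the two bounds give $(m+D)\Delta\le(\kappa+1)D^2$. Hence $G\le2(\kappa+1)\Gamma$. ∎

### A.5 Proof of Proposition 3

The lower bound is part of Proposition 1. For the upper bound, put $a=N\sigma_s^2/\sigma_t^2$ and $\nu=a+m\ge1$, so that $v=\lambda\sigma_t^2\nu$. Then $\bar\sigma$ is distributed as $\sqrt\lambda\,\sigma_tF(z)$, where $F(z)=\sqrt{a+\|z\|^2}$ and $z\sim\mathcal N(0,I_m)$.

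The function $F$ is Lipschitz and even, so its Hermite expansion has no term of degree one. The Gaussian Poincaré inequality therefore holds with constant $1/2$. With Jensen's inequality,

$$\operatorname{Var}F\le\frac12\mathbb E\|\nabla F\|^2=\frac12\mathbb E\frac{\|z\|^2}{a+\|z\|^2}\le\frac m{2\nu}.$$

Since $\mathbb EF^2=\nu$,

$$G=2\sqrt\lambda\,\sigma_t^2(\sqrt\nu-\mathbb EF)\le2\sqrt\lambda\,\sigma_t^2\Big(\sqrt\nu-\sqrt{\nu-\tfrac m{2\nu}}\Big)<\frac{\sqrt\lambda\,\sigma_t^2\,m}{2(\nu-1/2)^{3/2}}.$$

The first inequality is the claimed upper bound.

By (1), $U-L=\sqrt\lambda\,\sigma_t^2m/\big(2(a+q_\alpha)^{3/2}\big)$. It remains to show that $q_\alpha\le m-1/2$. Berg and Pedersen [21] proved that the median of the Gamma$(y,1)$ law, minus $y$, decreases in $y>0$. Thus

$$q_\alpha-m\le\operatorname{med}(\chi_m^2)-m\le\operatorname{med}(\chi_1^2)-1<-\tfrac12.\qquad∎$$

### A.6 Proofs for Section 5

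*Corollary 1.* Let $\Phi(y)=y^2/(m+y)$. This function is increasing and convex, and satisfies $\Phi(y/2)\ge\Phi(y)/4$. Its increments are

$$\phi_j=\Phi(j)-\Phi(j-1)=1-\frac{m^2}{(m+j)(m+j-1)}\in\Big[\frac j{m+j},\frac{2j}{m+j}\Big].$$

For $N=0$, the eigenvalues of $R_u$ are $\rho_j=c_j^2/(u+c_j^2)$, where $c_j=\sqrt{m/n}\,\ell_j\in[\ell_j/\sqrt2,\ell_j]$.

Adding the $\rho_j\le1$ one at a time and using convexity gives $\Phi(D)\le\sum_j\phi_j\rho_j$. Conversely, $D\ge\frac12\#\{j:c_j^2\ge u\}$ gives $\Phi(D)\ge\frac14\sum_j\phi_j\mathbf 1\{u\le c_j^2\}$. Integrating,

$$\frac1{2\pi}\sum_j\phi_jc_j\le\Gamma\le\sum_j\phi_jc_j .$$

Also,

$$L=2\big(1-\sqrt{m/n}\big)\operatorname{tr}\Sigma_t\le\frac{2\operatorname{tr}\Sigma_t}n\le2\sum_j\frac{j\ell_j}{m+j}.$$

Proposition 2 and $8\pi\sqrt2<36$ complete the proof. ∎

*Corollary 2.* Both $\mathbb E[W_2^2]$ and $L+G_0+G_1$ are at least $G_0$. By (3), each is therefore at most $1+16/m$ times the other. Apply this at the selected candidate and at the best candidate. The second statement follows in the same way from Proposition 2. ∎

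*The example.* Put $w=\lambda n$. Then $V=(1-\lambda)I$ and

$$L=\frac dn\Big(\frac12+2\big(w-\tfrac12\big)^2\Big)+d\big(1-\sqrt{1-\lambda}\big)^2 .$$

The last term is at most $d\lambda^2$, so $L\le5d/(8n)$ at $w=1/2$. Every minimizer thus has $w\ge1/4$, and hence $\lambda m\ge1/8$.

It follows that $D(u)=d\lambda m/(u+1-\lambda)\ge d/16$ for $u\le1$. By Proposition 2,

$$\mathbb E[W_2^2]\ge\frac{d^2}{512\pi(n+d)}\ge\frac{\min\{d,n\}}{1024\pi}\cdot\frac dn.\qquad∎$$

### A.7 Limits of Propositions 1 and 2

Throughout, $N=0$, $\Sigma_t=I_d$, and $n\to\infty$ with $d$ fixed. In the first two paragraphs the target is Gaussian.

**The coefficient of $G_0$.** Since $\delta\le D/m$, a Taylor expansion gives $J_0=\frac{D^2}{2m}(1+O_d(1/m))$ uniformly in $u$. By (5), $G_0\sim d^2/(4m)$ and $G_1\sim d/(4m)$. So (3) gives $G/G_0\to1+1/d$. Taking $d$ large shows that the lower coefficient in (2) is optimal.

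**The order of the remainder.** Let $d=1$ and $\rho=C/(u+C)$. Expanding one order further,

$$J_0=\frac{\rho^2}{2m}+\frac{\rho^4/2-\rho^3/3}{m^2}+O\Big(\frac{\rho^3}{m^3}\Big).$$

We have $\langle\rho^k\rangle/\sqrt C=\frac12,\frac38,\frac5{16}$ for $k=2,3,4$. Stirling's series gives $\mathbb E\sqrt{\chi_m^2/m}=1-\frac1{4m}+\frac1{32m^2}+O(m^{-3})$. Up to $O(m^{-3})$,

$$\frac G{\sqrt C}=\frac1{2m}-\frac1{16m^2},\qquad\frac{G_0}{\sqrt C}=\frac1{4m}+\frac1{32m^2},\qquad\frac{G_1}{\sqrt C}=\frac1{4m}.$$

Thus $m(G-G_0-G_1)/G_0\to-3/8$, and the order in (3) is attained.

**The dependence on the kurtosis.** Let $d=1$ and let the target have kurtosis exactly $\kappa\ge3$. The central limit theorem and the delta method give limiting variances $1$ for $\sqrt n(\hat\mu_t-\mu_t)$ and $(\kappa-1)/4$ for $\sqrt n(\hat\sigma_t-1)$. By Fatou's lemma,

$$\liminf_{n\to\infty} n\,\mathbb E[W_2^2]\ge\frac{\kappa+3}4.$$

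The Gaussian with the same mean and variance also has kurtosis at most $\kappa$, and it satisfies $n\,\mathbb E[W_2^2]\to3/2$. Any pair of bounds valid for both targets therefore has ratio at least $(\kappa+3)/6-o(1)$.
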